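\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\cS}{{\cal S}}
\newcommand{\rR}{\mathbb R}
\newcommand{\Si}{\operatorname{Si}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{{\bf A short proof of the risk bound for distribution deconvolution with supersmooth errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution function can be estimated from contaminated observations by truncating the Fourier inversion formula. \citet{DR} bounded the pointwise risk of this estimator over Sobolev classes when the measurement error is supersmooth.
\par
We give a short proof of their theorem and of its adaptive version, with the same bandwidths and the same constant. The variance calculation is replaced by one observation: a bounded function is controlled by its average over the error and by its increments over a range that contains three quarters of the error distribution. Two hypotheses of the original theorem, including the condition on the error characteristic function near the origin, turn out to be unnecessary.
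\end{abstract}

\noindent{\bf Keywords: adaptive estimator, deconvolution, inversion formula, smoothing inequality.}

\section{Introduction}
This note concerns the estimation of a distribution function at a point when every observation carries an additive measurement error. Early treatments of the problem are those of \citet{eddington} and \citet{gaffey}. \citet{zhang} and \citet{fan} integrated a deconvolution density estimator, and needed moment or tail conditions on the unknown distribution. \citet{DGJ} avoided such conditions, for ordinary smooth errors, by working directly with the inversion formula for distribution functions; see also \citet{HL}. \citet{DR} then showed that under supersmooth errors the same estimator converges at a logarithmic rate, uniformly over a Sobolev class.
\par
Most of their proof is a variance bound. The obstacle is the factor $1/\omega$ in the inversion formula, which is not integrable at the origin, so that absolute values cannot be taken inside the integral. They therefore split the frequencies into two ranges. The low range is treated by a series expansion, under a local condition on the error characteristic function. The high range is treated by a covariance lemma for pairs of frequencies, followed by estimates of the resulting double integrals.
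\par
Later papers have dealt with the origin by using other estimators. \citet{DRT} analyze an integrated kernel estimator by Fourier multiplier theory, and sketch the supersmooth case under moment and derivative conditions on the error. \citet{MMB} replace the half-line by a long finite interval. This removes the singularity and lets them bound the variance by the squared supremum of a summand, but it adds a bias term that depends on the tail of the unknown distribution. Neither result contains the theorem of \citet{DR}.
\par
We keep the original estimator and proceed as follows.
\begin{enumerate}
\item We bound each summand of the estimator by comparing it with its average over the measurement error (Lemma~\ref{lem:sup}). That average is a sine integral, and the comparison involves only increments, in which the singularity cancels. All frequencies are handled together, with no series expansion and no covariance calculation.
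\item We deduce Theorems 1 and 2 of \citet{DR} from a single risk inequality. Of their assumptions on the error we use only the lower bound on the modulus of its characteristic function.
\end{enumerate}
The comparison ends by absorbing a fraction of a supremum into the left-hand side. This device comes from the smoothing inequalities of normal approximation; see \citet{esseen} and \citet[\S 11]{BR}. The estimate of increments is the elementary one that \citet[Theorem 6 and Lemma 3]{MMB} use for interval probabilities. The bias bound is the Cauchy--Schwarz argument of \citet{DR}, and the fact that the bias dominates under supersmooth errors is well known \citep[see, e.g.,][]{BT}. Our contribution is the use of the smoothing argument to pass from bounded intervals to the half-line.
\par
Section 2 defines the estimator and states the theorems. Section 3 discusses the hypotheses and the constant. The appendix contains the complete proofs.

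\section{The estimation method}
\subsection{Deconvolution estimator}
The data are
\begin{equation}\label{eq:model}
Y_j=X_j+\epsilon_j,\qquad j=1,\ldots,n,
\end{equation}
where the pairs $(X_j,\epsilon_j)$ are independent copies of a pair $(X,\epsilon)$ of independent real random variables. The law of $\epsilon$ is known, and the target is the value $F_X(x_0)$ of the distribution function of $X$. We write $\phi_X$ and $\phi_\epsilon$ for the characteristic functions and $\Im$ for the imaginary part.
\par
Two classical facts will be used. First, the odd function $\Si(x):=\int_0^x u^{-1}\sin u\,du$ satisfies $0\leq\Si(x)\leq\Si(\pi)\leq\pi$ for $x\geq0$, because the arches of the integrand alternate in sign and decrease in area. Hence
\begin{equation}\label{eq:sine}
\Big|\frac1\pi\int_\delta^\lambda\frac{\sin(\omega t)}{\omega}\,d\omega\Big|\leq1,
\qquad 0\leq\delta\leq\lambda,\quad t\in\rR.
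\end{equation}
Second, if $F_X$ is continuous then
\begin{equation}\label{eq:inversion}
F_X(x_0)=\frac12-\frac1\pi\int_0^\infty\frac1\omega\Im\{e^{-i\omega x_0}\phi_X(\omega)\}\,d\omega,
\end{equation}
where the integral converges as an improper integral at each endpoint \citep{gurland,gil}. Indeed, the integral over $[\delta,T]$ equals $E[\Si(T(X-x_0))-\Si(\delta(X-x_0))]$, and (\ref{eq:inversion}) follows from $\Si(\pm\infty)=\pm\pi/2$ by bounded convergence.
\par
For a bandwidth parameter $\lambda>0$, the estimator of \citet{DGJ} and \citet{DR} is
\begin{equation}\label{eq:estimator}
\hat F_\lambda(x_0):=\frac12-\frac1n\sum_{j=1}^nI_\lambda(Y_j,x_0),\qquad
I_\lambda(y,x_0):=\frac1\pi\int_0^\lambda\frac1\omega
\Im\Big\{\frac{e^{i\omega(y-x_0)}}{\phi_\epsilon(\omega)}\Big\}\,d\omega.
\end{equation}
This integral is also improper at the origin; its convergence is part of Lemma~\ref{lem:sup}. We make one assumption on the error.

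\begin{assumption}\label{as:lower}
For some positive constants $\beta$, $\gamma$ and $c_0$,
\[
|\phi_\epsilon(\omega)|\geq c_0\exp(-\gamma|\omega|^\beta),\qquad\omega\in\rR.
\]
\end{assumption}

\begin{definition}
For $\alpha>-1/2$ and $L>0$, the Sobolev class $\cS_\alpha(L)$ consists of the absolutely continuous distribution functions $F_X$ such that
\[
\frac1{2\pi}\int_{-\infty}^\infty|\phi_X(\omega)|^2(1+\omega^2)^\alpha\,d\omega\leq L^2.
\]
\end{definition}

\begin{theorem}\label{th:main}
Consider model (\ref{eq:model}) under Assumption~\ref{as:lower}. Fix $\alpha>-1/2$, $L>0$ and any constant $c_\epsilon>0$. Put $K_0:=\sqrt{2/\pi}\,[1+(2\alpha+1)^{-1/2}]$ and
\[
\lambda_\star:=\Big\{\frac{\ln n}{2\gamma}-
\frac{\ln c_\epsilon+\frac{2\alpha+2}{\beta}\ln\big(\frac{\ln n}{2\gamma}\big)-2\ln(K_0L)}{2\gamma}\Big\}^{1/\beta}.
\]
There is an $n_0$ such that, for all $n\geq n_0$ and all $x_0\in\rR$,
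\begin{equation}\label{eq:main}
\sup_{F_X\in\cS_\alpha(L)}\Big\{E|\hat F_{\lambda_\star}(x_0)-F_X(x_0)|^2\Big\}^{1/2}
\leq K_0L\Big(\frac{\ln n}{4\gamma}\Big)^{-(\alpha+1/2)/\beta}.
\end{equation}
\end{theorem}

\begin{remark}
\citet{DR} work with an error that has a density. They assume in addition that $|\phi_\epsilon(\omega)|\leq c_1\exp(-\gamma|\omega|^\beta)$ for all $\omega$, and that
\begin{equation}\label{eq:local}
|\phi_\epsilon(\omega)|\geq1-b_\epsilon|\omega|^\tau,\qquad|\omega|\leq\omega_0,
\end{equation}
for some positive $c_1,b_\epsilon,\tau,\omega_0$. Their $c_\epsilon$ is a particular positive number built from the constants in their assumptions. Their Theorem 1 is therefore a special case of Theorem~\ref{th:main}.
\end{remark}

\subsection{Adaptive deconvolution estimator}
The bandwidth $\lambda_\star$ involves $\alpha$ and $L$. The same proof covers the bandwidth of \citet[Theorem 2]{DR}, which involves neither.

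\begin{theorem}\label{th:adaptive}
Theorem~\ref{th:main} remains true when $\lambda_\star$ is replaced by
\[
\hat\lambda:=\Big\{\frac{\ln n}{2\gamma}-
\frac{\ln c_\epsilon+\big[\ln\big(\frac{\ln n}{2\gamma}\big)\big]^2}{2\gamma}\Big\}^{1/\beta}.
\]
\end{theorem}

\section{Discussion}
The role of condition (\ref{eq:local}) is played here by a quantile of $|\epsilon|$, which always exists. This enlarges the class of admissible errors. For example, let $\epsilon=Z+BW$ with $Z,B,W$ independent, where $Z$ is standard normal, $B$ is Bernoulli with mean $1/4$, and $W$ is symmetric with no finite absolute moment of positive order. Then $\phi_\epsilon(\omega)=e^{-\omega^2/2}\{3+\phi_W(\omega)\}/4$ lies between $e^{-\omega^2/2}/2$ and $e^{-\omega^2/2}$, so both theorems apply. Condition (\ref{eq:local}) would force $1-\phi_W(\omega)=O(|\omega|^\tau)$. The standard truncation inequality would then give $P(|W|>x)=O(x^{-\tau})$, contrary to the choice of $W$.
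\par
The bound on the summands is also sharper than the original variance calculation. It gives a variance of order at most $(\ln\lambda)^2e^{2\gamma\lambda^\beta}/n$ for large $\lambda$, in place of $\lambda e^{2\gamma\lambda^\beta}/n$. This matters for the constant. At $\lambda_\star$, the bounds on squared bias and variance displayed in the arXiv version of \citet{DR} are asymptotically equal. Adding them costs a factor $\sqrt2$ in the risk, and the passage from $2\gamma$ to $4\gamma$ in (\ref{eq:main}) does not absorb this factor when $\beta>2\alpha+1$. In the proof below the variance is negligible, and (\ref{eq:main}) follows for all $\alpha$ and $\beta$, even with $2\gamma$ in place of $4\gamma$.
\par
The minimax lower bound that \citet{DR} mention after their Theorem 1 is a separate statement under further assumptions, and we do not treat it.

\appendix
\section*{Appendix}
\setcounter{section}{1}
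\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{th:main}}
Let $F_X\in\cS_\alpha(L)$ and $x_0\in\rR$, and define
\[
F_\lambda(x_0):=\frac12-\frac1\pi\int_0^\lambda\frac1\omega\Im\{e^{-i\omega x_0}\phi_X(\omega)\}\,d\omega.
\]
Lemma~\ref{lem:sup} will confirm that this is the mean of $\hat F_\lambda(x_0)$.

\subsubsection{Bounding the bias}
Let $\lambda\geq1$. The function $|\phi_X|$ is even, and $\omega^{2\alpha}\leq2(1+\omega^2)^\alpha$ for $\omega\geq1$ and $\alpha>-1/2$. Thus $\int_\lambda^\infty|\phi_X(\omega)|^2\omega^{2\alpha}\,d\omega\leq2\pi L^2$. By (\ref{eq:inversion}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\begin{split}
|F_\lambda(x_0)-F_X(x_0)|
&\leq\frac1\pi\int_\lambda^\infty\frac{|\phi_X(\omega)|}{\omega}\,d\omega\\
&\leq\frac{\sqrt{2\pi}\,L}{\pi}\Big(\int_\lambda^\infty\omega^{-2\alpha-2}\,d\omega\Big)^{1/2}
=K_1L\lambda^{-\alpha-1/2},
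\end{split}
\end{equation}
where $K_1:=\sqrt{2/\pi}\,(2\alpha+1)^{-1/2}<K_0$.

\subsubsection{Bounding the variance}
Choose $a>0$ with $P(|\epsilon|>a)\leq1/4$, and put
\[
D_\lambda:=\frac1\pi\int_0^\lambda\frac{\min\{a,2/\omega\}}{|\phi_\epsilon(\omega)|}\,d\omega.
\]

\begin{lemma}\label{lem:sup}
Suppose that $\phi_\epsilon$ has no zero in $[0,\lambda]$. Then, for all $y$ and $x_0$, the integral $I_\lambda(y,x_0)$ converges and
\[
|I_\lambda(y,x_0)|\leq2+2D_\lambda.
\]
Moreover, $E\hat F_\lambda(x_0)=F_\lambda(x_0)$.
\end{lemma}

\begin{proof}
By continuity, $1/\phi_\epsilon$ is bounded on $[0,\lambda]$. For $0<\delta<\lambda$ let
\[
g_\delta(t):=\frac1\pi\int_\delta^\lambda\frac1\omega
\Im\Big\{\frac{e^{i\omega t}}{\phi_\epsilon(\omega)}\Big\}\,d\omega,
\qquad M_\delta:=\sup_{t\in\rR}|g_\delta(t)|<\infty,
\]
and write
\begin{equation}\label{eq:key}
g_\delta(t)=Eg_\delta(t+\epsilon)+E[g_\delta(t)-g_\delta(t+\epsilon)].
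\end{equation}
\par
$1^0$. Since $Ee^{i\omega\epsilon}=\phi_\epsilon(\omega)$, Fubini's theorem shows that the first term equals $\pi^{-1}\int_\delta^\lambda\omega^{-1}\sin(\omega t)\,d\omega$. By (\ref{eq:sine}) its modulus is at most $1$. For the second term,
\begin{equation}\label{eq:increment}
|g_\delta(t)-g_\delta(t+u)|\leq\frac1\pi\int_0^\lambda
\frac{|1-e^{i\omega u}|}{\omega|\phi_\epsilon(\omega)|}\,d\omega.
\end{equation}
As $|1-e^{i\omega u}|\leq\min\{\omega|u|,2\}$, the right-hand side is finite for every $u$, and is at most $D_\lambda$ when $|u|\leq a$. When $|u|>a$ we bound the increment by $2M_\delta$. Taking the supremum over $t$ in (\ref{eq:key}) gives
\[
M_\delta\leq1+D_\lambda+\tfrac14\cdot2M_\delta,
\qquad\text{that is,}\qquad M_\delta\leq2+2D_\lambda.
\]
\par
$2^0$. Now let $\delta\downarrow0$. The first term in (\ref{eq:key}) tends to $\Si(\lambda t)/\pi$. Each increment $g_\delta(t)-g_\delta(t+u)$ converges, because the integral in (\ref{eq:increment}) is finite, and the increments are uniformly bounded by $1^0$. So the second term converges too. Hence $I_\lambda(y,x_0)=\lim_{\delta\downarrow0}g_\delta(y-x_0)$ exists and obeys the stated bound. Finally, by bounded convergence and Fubini's theorem,
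\[
EI_\lambda(Y_1,x_0)=\lim_{\delta\downarrow0}\frac1\pi\int_\delta^\lambda
\frac1\omega\Im\{e^{-i\omega x_0}\phi_X(\omega)\}\,d\omega=\frac12-F_\lambda(x_0).\qedhere
\]
\end{proof}

For $\lambda\geq1$, Assumption~\ref{as:lower} gives $D_\lambda\leq(\pi c_0)^{-1}(a+2\ln\lambda)e^{\gamma\lambda^\beta}$. The summands in (\ref{eq:estimator}) are independent, so the standard deviation of $\hat F_\lambda(x_0)$ is at most $(2+2D_\lambda)/\sqrt n$. Adding the bias (\ref{eq:bias}), we obtain for all $\lambda\geq1$
\begin{equation}\label{eq:risk}
\Big\{E|\hat F_\lambda(x_0)-F_X(x_0)|^2\Big\}^{1/2}
\leq K_1L\lambda^{-\alpha-1/2}+C(1+\ln\lambda)\frac{e^{\gamma\lambda^\beta}}{\sqrt n},
\end{equation}
where $C:=2+2(a+2)/(\pi c_0)$. The right-hand side depends on neither $F_X$ nor $x_0$.

\subsubsection{Substituting the bandwidth}
Put $\ell_n:=\{\ln n/(2\gamma)\}^{1/\beta}$. Suppose that $\lambda=\lambda(n)$ satisfies
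\begin{equation}\label{eq:bandwidth}
\lambda/\ell_n\to1\qquad\text{and}\qquad n^{-1}e^{2\gamma\lambda^\beta}=O(\ell_n^{-2\alpha-2}).
\end{equation}
Then the last term in (\ref{eq:risk}) is $O(\ell_n^{-\alpha-1}\ln\ell_n)$, so the right-hand side of (\ref{eq:risk}) equals $\{K_1L+o(1)\}\ell_n^{-\alpha-1/2}$. Since $K_1<K_0$, for all large $n$ this is at most
\[
K_0L\ell_n^{-\alpha-1/2}
=K_0L\Big(\frac{\ln n}{2\gamma}\Big)^{-(\alpha+1/2)/\beta}
\leq K_0L\Big(\frac{\ln n}{4\gamma}\Big)^{-(\alpha+1/2)/\beta}.
\]
By definition, $\lambda_\star^\beta=\ell_n^\beta+O(\ln\ell_n)$ and $n^{-1}e^{2\gamma\lambda_\star^\beta}=c_\epsilon^{-1}K_0^2L^2\ell_n^{-2\alpha-2}$. Thus $\lambda_\star$ satisfies (\ref{eq:bandwidth}), which proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:adaptive}}
Here $\hat\lambda^\beta=\ell_n^\beta+O((\ln\ell_n)^2)$ and $n^{-1}e^{2\gamma\hat\lambda^\beta}=c_\epsilon^{-1}\ell_n^{-\beta^2\ln\ell_n}$. Since $\beta^2\ln\ell_n\geq2\alpha+2$ for large $n$, the bandwidth $\hat\lambda$ also satisfies (\ref{eq:bandwidth}). \qed

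\begin{thebibliography}{99}
\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
Bhattacharya, R. N. and Ranga Rao, R. (1976). {\em Normal Approximation and Asymptotic Expansions}. Wiley, New York.

\bibitem[Butucea and Tsybakov(2008)]{BT}
Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias. I. {\em Theory of Probability and its Applications} {\bf 52}, 24--39.

\bibitem[Dattner, Goldenshluger and Juditsky(2011)]{DGJ}
Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. {\em Annals of Statistics} {\bf 39}, 2477--2501.

\bibitem[Dattner and Reiser(2013)]{DR}
Dattner, I. and Reiser, B. (2013). Estimation of distribution functions in measurement error models. {\em Journal of Statistical Planning and Inference} {\bf 143}, 479--493. Statements are cited from arXiv:1009.2522.

\bibitem[Dattner, Rei{\ss} and Trabs(2016)]{DRT}
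Dattner, I., Rei{\ss}, M. and Trabs, M. (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. {\em Bernoulli} {\bf 22}, 143--192.

\bibitem[Eddington(1913)]{eddington}
Eddington, A. S. (1913). On a formula for correcting statistics for the effects of a known probable error of observation. {\em Monthly Notices of the Royal Astronomical Society} {\bf 73}, 359--360.

\bibitem[Esseen(1945)]{esseen}
Esseen, C.-G. (1945). Fourier analysis of distribution functions. A mathematical study of the Laplace--Gaussian law. {\em Acta Mathematica} {\bf 77}, 1--125.

\bibitem[Fan(1991)]{fan}
Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Annals of Statistics} {\bf 19}, 1257--1272.

\bibitem[Gaffey(1959)]{gaffey}
Gaffey, W. R. (1959). A consistent estimator of a component of a convolution. {\em Annals of Mathematical Statistics} {\bf 30}, 198--205.

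\bibitem[Gil-Pelaez(1951)]{gil}
Gil-Pelaez, J. (1951). Note on the inversion theorem. {\em Biometrika} {\bf 38}, 481--482.

\bibitem[Gurland(1948)]{gurland}
Gurland, J. (1948). Inversion formulae for the distribution of ratios. {\em Annals of Mathematical Statistics} {\bf 19}, 228--237.

\bibitem[Hall and Lahiri(2008)]{HL}
Hall, P. and Lahiri, S. N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. {\em Annals of Statistics} {\bf 36}, 2110--2134.

\bibitem[Mynbaev, Martins-Filho and Brown(2026)]{MMB}
Mynbaev, K., Martins-Filho, C. and Brown, C. (2026). Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.

\bibitem[Zhang(1990)]{zhang}
Zhang, C.-H. (1990). Fourier methods for estimating mixing densities and distributions. {\em Annals of Statistics} {\bf 18}, 806--831.
\end{thebibliography}

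\end{document}
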